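# How many bits does a $z$-score need? Sharp precision thresholds for empirical-Bayes normal mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Volumes of test statistics are often stored as short integers. We determine when such a volume is asymptotically sufficient in Le Cam's sense, so that every analysis of the exact data can be reproduced from it. We assume $n$ independent $z$-scores from an unknown normal mixture, with component variances in a fixed compact subinterval of $(0,\infty)$ and component means bounded by $A\sqrt{\log n}$. For an arbitrary mixing distribution, uniform rounding of the $z$-scores to $\gamma$ bits is asymptotically sufficient if and only if $\gamma-\frac54\log_2\log n\to\infty$. For a fixed number $k\ge2$ of components, the condition is $\gamma-\log_2\log n-\frac14\log_2\log\log n\to\infty$. No voxelwise encoding improves either threshold, even if it is randomized, varies between voxels, or adapts to the peak of the volume. Uniform rounding of $p$-values instead requires order $\log n$ bits. Above the thresholds, we construct a restored volume on which every multiple testing procedure asymptotically retains its full-precision false discovery rate and power, uniformly over the model.

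# 1 Introduction

An imaging experiment can yield millions of simultaneous tests, and the usual safeguard is control of the false discovery rate (FDR; Benjamini & Hochberg, 1995). The empirical-Bayes (EB) approach converts the $p$-values to $z$-scores $Z_i=\Phi^{-1}(1-P_i)$ and models these by a normal mixture, whose null component may itself be unknown (Efron, 2004; McLachlan et al., 2006).

Nguyen et al. (2018) pointed out that neuroimaging formats often retain only a few bits per voxel. They compared two encodings: the *$p$-type* rounds the $p$-values, and the *$T$-type* rounds the test statistics. They also proved a consistency result for a binned mixture estimator, and recommended the $T$-type encoding on the evidence of simulations. Their work leaves open how much precision is enough, and whether some other encoding would do better.

An archive must serve analyses that are unknown when it is written. The appropriate measure of loss is therefore the deficiency of Le Cam (1964), which is the smallest total variation error with which the exact data can be simulated from the stored data. For independent $z$-scores with component variances in $[s,S]$, we prove that a voxelwise encoding with $L$ levels can have vanishing deficiency exactly when $L/L^*\to\infty$, where $L^*$ is as follows.

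| Mixing distribution | Bound on means | $L^*$ |
|---|---|---|
| Arbitrary | $A\sqrt{\log n}$ | $(\log n)^{5/4}$ |
| At most $k$ atoms, fixed $k\ge2$ | $A\sqrt{\log n}$ | $\log n\,(\log\log n)^{1/4}$ |
| At most $k$ atoms, fixed $k\ge2$, with $S\ge2s$ | $A$ | $\log n\,(\log\log n)^{1/4}$ |

In each case the $T$-type encoding attains the threshold, whereas the $p$-type needs exponentially more bits. The condition $S\ge2s$ in the last row cannot be dropped. No separation of the components or lower bound on their weights is assumed.

Earlier work on quantized multiple testing concerns particular tasks. Ramdas et al. (2022) reproduce the Benjamini–Hochberg decisions at a prescribed level with about $\log_2n$ bits per test. Dubey & Huo (2026) show that the optimal power loss is of order $L^{-2}$ in a multi-site family-wise error problem, with a fixed number of hypotheses and known alternatives.

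Asymptotic sufficiency of grouped data is studied by Müller (1979) and, in terms of divergences, by Berlinet & Vajda (2006). Carter (2002) treats smooth densities that are bounded away from zero. Hayashi & Tan (2018) consider joint compression of a regular parametric sample. These works do not give the thresholds above, which are governed by sparse components and far tails.

We borrow several ideas. Our restoration step is a weighted version of the triangular smoothing of Carter (2002), combined with the sample splitting of Nussbaum (1996). The iterated logarithm has the same origin as in Hartigan (1985). A variance ratio of two is known to make the Fisher information for a mixing weight infinite (Chen & Li, 2009). Oscillating perturbations of the mixing law are standard in lower bounds (Kim & Guntuboyina, 2022), and Axelrod et al. (2024) compare Bayes risks to detect small losses of information.

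For arbitrary mixtures we need to estimate two derivatives of the density from binned data, without any superfluous logarithm. For the first derivative and exact data, the Bernstein inequality of Chen & Wu (2026) loses iterated logarithms under sub-Gaussian mixing, and Liu (2026) obtains the sharp rate by weighted polynomial fitting. We take a different route, through the sampling inequality of Proposition 2.

Section 2 states the thresholds. Section 3 constructs the restored volume and treats FDR control. Section 4 gives the tools for assessing arbitrary encodings, and Section 5 concludes. All proofs are in the Appendix.

# 2 The Loss of Information under Integer Storage

## 2.1 Models and Encodings

Fix $A>0$, $0<s\le S<\infty$ and $k\ge2$, and put $R=\sqrt{\log n}$. Unless stated otherwise, positive constants $c,C$ depend only on $A,s,S,k$, and $n$ is sufficiently large. The $z$-scores $Z_1,\dots,Z_n$ are independent, with density
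$$f(z)=\int\phi(z;\mu,\sigma^2)\,G(\mathrm d\mu,\mathrm d\sigma^2),\qquad \sigma^2\in[s,S],$$
where $\phi(\cdot;\mu,\sigma^2)$ is the normal density and $\phi=\phi(\cdot;0,1)$. We consider three models.

- **M1:** $|\mu|\le AR$ and $G$ is arbitrary.
- **M2:** $|\mu|\le AR$ and $G$ has at most $k$ atoms.
- **M3:** $|\mu|\le A$ and $G$ has at most $k$ atoms.

The range of means in M1 and M2 is the usual one for sparse signals (Donoho & Jin, 2004). With $k=2$, M3 has the form assumed in the consistency result of Nguyen et al. (2018).

Let $M_n=\max_i|Z_i|$ be the *peak*. An *$L$-level encoding* stores
$$Y_i=q_i(Z_i;U,M_n),\qquad i=1,\dots,n,$$
where each $q_i$ is a measurable map into a set of $L$ symbols, and $U$ is random and independent of the data. It may also store all or part of the *header* $(U,M_n)$. Its cells need not be intervals. Its deficiency is
$$\delta_n=\inf_{K}\sup_f\ \mathrm{TV}\big(\text{law of }K(\text{stored data}),\ f^{\otimes n}\big),$$
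where $K$ ranges over Markov kernels. The encoding is *asymptotically sufficient* if $\delta_n\to0$.

The $\gamma$-bit *$T$-type* encoding with range $M$ has step $h=M/(2^\gamma-1)$. It stores $M$ and the nearest integer to each $Z_i/h$, clipped at $\pm M/h$. Thus $L=2^{\gamma+1}-1$. The *peak-scaled* version has $M=M_n$, as in Nguyen et al. (2018). The *fixed-range* version has $M=BR$, where $B=A+3\sqrt S$.

The $\gamma$-bit *$p$-type* encoding has no header. It rounds each $1-\Phi(Z_i)$ to the nearest multiple of $1/(2^\gamma-1)$.

## 2.2 The Loss for Arbitrary Mixtures

**Theorem 1.** *In M1, let $L^*=(\log n)^{5/4}$.*

*(a) The fixed-range $T$-type encoding satisfies*
$$\delta_n\le C(L^*/L)^2+C/n.\tag{1}$$
*The peak-scaled version satisfies (1) with the additional term $C(\log n)/L$.*

*(b) Every $L$-level encoding satisfies $\delta_n\ge c\min\{1,(L^*/L)^2\}-Cn^{-1/6}$.*

In particular, for $3\le L\le n^{1/12}$ the smallest attainable deficiency has exact order $\min\{1,(\log n)^{5/2}/L^2\}$.

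## 2.3 The Loss for Finite Mixtures

**Theorem 2.** *In M2, or in M3 with $S\ge2s$, let $L^*=\log n\,(\log\log n)^{1/4}$.*

*(a) The bounds of Theorem 1(a) hold with this $L^*$.*

*(b) For each $C_1$ there is $c_1>0$ such that, for all large $n$, every encoding with $L\le C_1L^*$ levels has $\delta_n\ge c_1$.*

*Remark 1.* The following heuristic explains both thresholds. The data occupy a range of order $R$, and likelihood ratios change over distances of order $1/R$. Thus $L$ levels lose a fraction $(R^2/L)^2$ of the information. In effective dimension $D$, this loss becomes detectable when the fraction reaches $D^{-1/2}$, which gives $L^*=R^2D^{1/4}$. Here $D=\log n$ for arbitrary mixtures, and $D=\log\log n$ for finite ones.

## 2.4 The Loss from Rounding $p$-values

**Theorem 3.** *Consider the $\gamma$-bit $p$-type encoding.*

*(a) In each model of Theorems 1 and 2, there are $c,C$ such that $\liminf\delta_n\ge1/2$ if $\gamma\le c\log n$, and $\delta_n\to0$ if $\gamma\ge C\log n$.*

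*(b) In M3 with $S<2s$, we have $\delta_n\to0$ whenever $\gamma\to\infty$.*

The required precision in M3 therefore changes abruptly when the variance ratio reaches two.

# 3 Binned Restoration of the $z$-scores

In this section the encoding is of $T$-type and $L\ge L^*$, since (1) is trivial otherwise. Put $\bar F(M)=\mathbb P(|Z_1|>M)$. Every density in M1 satisfies
$$|f^{(l)}(z)|\le CR^lf(z)\quad(|z|\le2BR,\ l=1,2),\qquad |f(z+\mathrm iy)|\le e^{y^2/(2s)}f(z),\tag{2}$$
because each component does. Also $f(z)\le Cn^{-4}$ for $|z|\ge BR$, and $\bar F(BR)\le2n^{-4}$. By (2), $f$ varies by a bounded factor over a distance $1/R$, so
$$f(M)+f(-M)\le CR\,\bar F(M)\qquad(0\le M\le BR).\tag{3}$$

Let $E$ be the event that $1\le M\le BR$, $\bar F(M)\le1/2$ and $M_n\le M$. For either choice of range, $\mathbb P(E^c)\le Cn^{-3}$. On $E$,
$$\eta:=hR\le C(\log n)/L=o(1).$$
We write $f^M$ for the density $f$ conditioned on $[-M,M]$.

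## 3.1 Restoration of One Voxel

Given a pilot density $g$ in M1, define a kernel $K_g$ as follows.

1. Draw $X$ from $g$ conditioned on the stored cell, intersected with $[-M,M]$.
2. Draw $X'$ uniformly from $[X-h/2,X+h/2]$.
3. If $|X'|\le M$, return $X'$ with probability $\min\{1,g(X')/g(X)\}$. Otherwise return $X$.

The last two steps form a Metropolis move, which cancels the first-order error of the first step.

Write $[u](y)=\max_{0\le l\le2}R^{-l}|u^{(l)}(y)|$, and define the loss
$$\Lambda(g)=\inf_{a>0}\int_{|x|\le M-2h}\frac{\min\{f^M(x),\ \sup_{|y-x|\le2h}[f^M-ag](y)\}^2}{f^M(x)}\,\mathrm dx.$$

**Proposition 1.** *Let $1\le M\le BR$ and $\bar F(M)\le1/2$. If a draw from $f^M$ is encoded and then restored by $K_g$, the resulting density $\tilde f$ satisfies*
$$\chi^2(\tilde f\,\|\,f^M)\le C\eta^4\Lambda(g)+C\eta^3\bar F(M).$$

## 3.2 Estimation of the Pilot

Put $T=BR^2$. For integers $|j|\le T+1$, let $\mathcal J_j$ be the set of intervals $J\subset[j-3,j+3]$ of length at least one whose endpoints lie in the grid $\eta(\mathbb Z+\frac12)$. The next result is deterministic. It recovers derivatives from integrals over these intervals, under an arbitrary log-Lipschitz weight.

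**Proposition 2.** *Fix $C_0$, let $T$ be large, and let $\eta\le C_0T^{-1/4}$. Let $v\ge0$ be $C_0$-Lipschitz and vanish outside $[-T,T]$. Let $w$ be entire, with $|w(t+\mathrm iy)|\le e^{C_0T}$ for $|y|\le T$, and $|w(t)|\le1$ for real $|t|\ge T$. Suppose that $\epsilon_j\ge1$ and*
$$\Big|\int_Jw\Big|\le\epsilon_je^{v(j)}\qquad(J\in\mathcal J_j).$$
*Then the numbers $b_j=e^{-v(j)}\max_{0\le l\le2}\sup_{[j-1,j+1]}|w^{(l)}|$ satisfy $\sum_jb_j^2\le C\sum_j\epsilon_j^4$, where $C$ depends only on $C_0$.*

Split the voxels into two fixed halves. For a half of size $n'$, let $N(J)$ count its voxels with $RZ_i\in J$. On $E$, these counts can be read from the stored data for every $J\in\mathcal J_j$. Let $P_g(J)$ be the probability under $g$ that $RZ\in J$. In M1, choose $\hat g$ to minimize, to within one,
$$\sum_j\max_{J\in\mathcal J_j}\Big|\sqrt{N(J)}-\sqrt{n'P_g(J)}\Big|^8.\tag{4}$$
The eighth power prevents the error from concentrating in the few places where differentiation is badly conditioned.

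**Proposition 3.** *In M1, this estimator satisfies $n\,\mathbb E[\Lambda(\hat g)\mathbb I(E)]\le C\log n$. In M2, there is an estimator with $n\,\mathbb E[\Lambda(\hat g)\mathbb I(E)]\le C\log\log n$. It uses only $M$, one stored half and, under peak scaling, the position of the peak.*

## 3.3 Restoration of the Volume and FDR Control

The restored volume $\tilde{\boldsymbol Z}$ is built in three steps.

1. Under peak scaling, take the first voxel with $|Y_i|=M/h$ to be the peak. Restore it as $hY_i$ and leave it unchanged thereafter.
2. Estimate a pilot from the first stored half, and use its kernel to restore each voxel of the second half independently.
3. Encode the restored second half again with the same $M$. Estimate a new pilot from it, and use that pilot to restore the first half.

Suppose now that each hypothesis is independently null with probability $\pi_0$, so that $f=\pi_0f_0+\pi_1f_1$, with $f_0,f_1$ unknown members of M1. The FDR of a procedure is $\mathbb E[N_{01}/\max(N_R,1)]$, and its power is $\mathbb E[N_{11}/\max(N_1,1)]$. Here $N_{01},N_{11},N_R,N_1$ count false positives, true positives, rejections and alternatives.

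**Corollary 1.** *Let $f$ belong to a model of Theorem 1 or 2. For every multiple testing procedure, replacing $\boldsymbol Z$ by $\tilde{\boldsymbol Z}$ changes the FDR and the power, with respect to the original hypotheses, by at most*
$$C\{(L^*/L)^2+(\log n)/L+1/n\}.$$

Thus, when $L/L^*\to\infty$, any FDR or power guarantee for exact data in these models transfers asymptotically to the stored data. The procedure may be chosen after the volume has been stored.

# 4 Assessment of Arbitrary Encodings

The lower bounds rest on two facts. The first is that adapting to the peak does not help when the extreme observations carry little information.

**Proposition 4.** *Let $f_*$ be a density that gives mass $n^{-3/4}$ to $\{|z|>t\}$. Consider a family of densities $f_\theta\ge f_*/2$ with*
$$\int\frac{(f_\theta-f_*)^2}{f_*}\le1,\qquad\int_{|z|>t}\frac{(f_\theta-f_*)^2}{f_*}\le n^{-3/2}.$$
*If an $L$-level encoding has deficiency $\delta$ on this family, then some $L$-level encoding that neither uses nor stores $M_n$ has deficiency at most $\delta+Cn^{-1/4}$.*

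The second is that every partition loses information, whatever the shape of its cells.

**Proposition 5.** *(a) Let $X$ be uniform modulo $2\pi$, and let $e(X)=\sqrt2(\cos jX,\sin jX)_{1\le j\le d}$. Every random vector $V$ with at most $L$ values satisfies*
$$\mathbb E|e(X)-V|^2\ge cd\min\{1,d/L\}^2.$$

*(b) Fix $\kappa\in(0,1/8]$, let $1\le\lambda\le\sqrt R$, and put*
$$\ell_m(z)=\{\phi(z;m,\lambda^2)/\phi(z)\}^{1/2}\,\mathbb I(|z|\le R/2).$$
*Let $Z$ be standard normal, and let $Y$ be a function of $Z$ with $L\le R^4$ values. For at least half of the $m\in[\kappa R,2\kappa R]$, in Lebesgue measure,*
$$\mathbb E\big[\mathbb E(\ell_m(Z)\mid Y)^2\big]\le1-c_\kappa\min\{1,R^2/L\}^2.$$

Part (a) is applied to the estimation of order $\log n$ Fourier coefficients of a mixture. Part (b) is applied to the location of one faint component among many nearly orthogonal candidates.

# 5 Conclusions

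For independent $z$-scores in the models of Theorems 1 and 2, we have found the exact precision threshold for asymptotic sufficiency. The $T$-type encoding attains it among all voxelwise encodings, and the $p$-type encoding needs exponentially more bits.

Three limitations remain. We do not treat spatial dependence. The lower bounds concern the reproduction of all analyses, and a single prescribed procedure may need fewer bits. Finally, we have optimized neither the constants nor the computation of the pilots.

# Appendix

## Proof of Proposition 1

The kernel is unchanged if $g$ is multiplied by a constant, so absorb $a$ into $g$. Put $r=f^M/g$, and let $\bar r$ be its $g$-weighted average on each cell. Then $X$ has density $g\bar r$. With $\alpha(x,y)$ denoting the acceptance probability, reversibility gives
$$\frac{\tilde f(x)}{g(x)}=\bar r(x)+\frac1h\int_{x-h/2}^{x+h/2}\alpha(x,y)\{\bar r(y)-\bar r(x)\}\,\mathrm dy.\tag{5}$$

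Let $|x|\le M-2h$, and let $r_l$ be the supremum of $|r^{(l)}|$ within $2h$ of $x$. By (2), $1-\alpha\le C\eta$. Replacing $\alpha$ by one thus changes (5) by at most $C\eta hr_1$. After this replacement, (5) is the linear interpolant of the cell averages, placed at the cell centres.

The $g$-weighted centroid of a full cell is within $C\eta h$ of its centre. Each cell average therefore differs from the central value of $r$ by at most $C(\eta hr_1+h^2r_2)$. Linear interpolation of $r$ has error at most $h^2r_2$. Hence
$$|\tilde f(x)-f^M(x)|\le Ch^2g(x)(r_2+Rr_1).$$

For both $u=f^M$ and $u=f^M-g$, the function $r$ equals $u/g$ plus a constant. By (2), $g(|r''|+R|r'|)\le CR^2[u]$, and $[f^M]\le Cf^M$. The region $|x|\le M-2h$ therefore contributes at most $C\eta^4\Lambda(g)$.

Elsewhere, (5) is an average of values of $r$ within $2h$ of $x$, so $|\tilde f-f^M|\le C\eta f^M$. By (3), this region has $f^M$-mass at most $C\eta\bar F(M)$. ∎

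## Proof of Proposition 2

Define $a_j=\log_+\big(e^{-v(j)}\max_{|z-j|\le4}|w(z)|\big)$, where $z$ is complex. Choose an integer $m\asymp T^{1/8}$ with $\eta m^2\le1/2$.

*Step 1: a local bound.* We claim that
$$b_j\le Cr^6(\epsilon_j+e^{a_j}2^{-r})\qquad(r=1,\dots,m).\tag{6}$$
Take a grid point $t_0\in[j-3,j-2]$, and put $W(t)=e^{-v(j)}\int_{t_0}^tw$. Then $|W|\le\epsilon_j$ at the grid points of $I=[j-1,j+1]$, and $|W|\le8e^{a_j}$ on the disc $|z-j|\le4$.

Let $P$ be the Taylor polynomial of $W$ at $j$ of degree $r$. By Cauchy's estimates, $W-P$ and its first three derivatives are at most $Ce^{a_j}2^{-r}$ on $I$. Markov's inequality states that $\|P'\|_I\le r^2\|P\|_I$ in the supremum norm. Since $\eta r^2\le1/2$, the norm $\|P\|_I$ is at most twice the maximum of $|P|$ on the grid points of $I$. Three further applications of Markov's inequality give (6).

*Step 2: growth away from the real line.* Let $\beta=\log_+(|w|e^{-v})$ on $\mathbb R$. It vanishes outside $[-T,T]$, and is at most $C+\log_+b_j$ on $[j-1,j+1]$. Let $\mathcal P_y$ denote convolution with the Poisson kernel of the half-plane.

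The function $\log_+|w|$ is bounded and subharmonic on the strips $0<\pm y<T$. Comparing values on their edges, the Phragmén–Lindelöf principle gives
$$\log_+|w(t+\mathrm iy)|\le\mathcal P_{|y|}(v+\beta)(t)+C_0|y|.\tag{7}$$

Up to sign, $\partial_y\mathcal P_yv$ is $\mathcal P_y$ applied to the Hilbert transform of $v'$. That transform is bounded on $L^{24}$ by the theorem of M. Riesz, and $\mathcal P_y$ is a contraction. Thus
$$\|\mathcal P_yv-v\|_{24}\le Cy\|v'\|_{24}\le CyT^{1/24}.$$

Bound $\log|w(z)|$ by its mean over the unit disc about $z$, and apply (7). It follows that $a_j$ is at most $C$ plus the largest mean of $|\mathcal P_{|y|}v-v|+\mathcal P_{|y|}\beta$ over a unit disc in $[j-5,j+5]\times[-5,5]$. These squares have bounded overlap. With $b_*=\max(1,\max_jb_j)$, we obtain
$$\max_ja_j\le\log b_*+CT^{1/24},\qquad\|a\|_{24}\le CT^{1/24}+C\|\log_+b\|_{24}.\tag{8}$$

*Step 3: combining the bounds.* Let $\epsilon_*=\max_j\epsilon_j$. By (6) with $r=m$ and the first part of (8),
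$$b_*\le Cm^6\epsilon_*+Cm^62^{-m}e^{CT^{1/24}}b_*.$$
The last coefficient decays faster than any power of $T$. Therefore $b_*\le Cm^6\epsilon_*$, and $m^62^{-m}e^{a_j}\le\epsilon_*/T$ for every $j$.

Now take $r=\min\{m,1+\lceil2a_j\rceil\}$ in (6). This gives
$$b_j\le C(1+a_j)^6\epsilon_j',\qquad\epsilon_j'=\epsilon_j+\epsilon_*/T.\tag{9}$$
Put $Q=\sum_j\epsilon_j^4$, so that $Q\ge T$ and $\sum_j(\epsilon_j')^4\le CQ$. Insert (9) into the second part of (8). Since $C\log(1+x)\le x/2+C'$ for $x\ge0$, and $(\log x)^{24}\le Cx^4$ for $x\ge1$, we get $\sum_ja_j^{24}\le CQ$. The Cauchy–Schwarz inequality and (9) now give $\sum_jb_j^2\le CQ$. ∎

## A Lemma on Sums of Gaussians

**Lemma 1.** *Let $u$ be a real linear combination of $e^{q_1},\dots,e^{q_{2k}}$, where the $q_i$ are real quadratics. Put $\nu=2^{2k}-1$.*

*(a) A product of $\nu$ operators of the form $D_i=\mathrm d/\mathrm dt-q_i'$ annihilates $u$. Any nonzero function annihilated by such a product has fewer than $\nu$ real zeros.*

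*(b) Suppose that the coefficients of the $q_i'$ are bounded by $C_0$. Let $J_1,\dots,J_\nu\subset[-3\nu,3\nu]$ be consecutive intervals with lengths in $[1,3]$. Then, on $[-3\nu,3\nu]$, the function $u$ and its derivatives of order below $\nu$ are bounded by $C(k,C_0)\max_l|\int_{J_l}u|$.*

*Proof.* For a polynomial $p$, the operator $D_i$ maps $pe^{q_l}$ to $\{p'+(q_l-q_i)'p\}e^{q_l}$. It lowers the degree if $l=i$, and raises it by at most one otherwise. Hence $D_{2k}^{2^{2k-1}}\cdots D_2^2D_1u=0$.

Since $D_iu=e^{q_i}(e^{-q_i}u)'$, Rolle's theorem shows that each factor loses at most one zero. If a solution has $\nu$ zeros, every intermediate function has a zero. Working backwards, each of them solves a homogeneous first-order equation and has a zero, so it vanishes identically. This proves (a).

The equation in (a) is monic with bounded coefficients. By Gronwall's inequality, it suffices for (b) to bound the initial data at zero. If no bound held, there would be a sequence of solutions with initial data of norm one and with integrals tending to zero. Along a subsequence the coefficients, endpoints and initial data converge. The limit is a nonzero solution of a factorized equation with a zero inside each of $\nu$ consecutive intervals, contrary to (a). ∎

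## Proof of Proposition 3

*Model M1.* Let $\xi_j$ be the supremum of $|\sqrt{N(J)}-\sqrt{n'P_f(J)}|$ over *all* intervals $J\subset[j-3,j+3]$ of length at least one. It does not depend on the grid, so what follows also covers peak scaling.

Let $N_0$ be the count in $[j-3,j+3]$, and let $n_0$ be its mean. If $n_0<1$, then $\xi_j\le1+\sqrt{N_0}$. Otherwise, (2) gives $n'P_f(J)\ge cn_0$, so
$$\xi_j\le Cn_0^{-1/2}\sup_J|N(J)-n'P_f(J)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality conditional on $N_0$, together with binomial moment bounds, gives $\mathbb E\xi_j^8\le C$ in both cases.

Let $d_j=\max_{J\in\mathcal J_j}|\sqrt{n'P_f(J)}-\sqrt{n'P_{\hat g}(J)}|$. Since $f$ competes in (4), we have $\sum_jd_j^8\le C(1+\sum_j\xi_j^8)$ on $E$. Set
$$w(t)=\frac{n'}R(f-\hat g)(t/R),\qquad v(t)=\frac12\log_+\Big\{\frac{n'}Rf(t/R)\Big\}.$$
The conditions of Proposition 2 on $w$ and $v$ follow from (2) and the tail bound after it. The condition on $\eta$ follows from $L\ge L^*$. For $J\in\mathcal J_j$,
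$$\Big|\int_Jw\Big|\le d_j\big(d_j+2\sqrt{n'P_f(J)}\big)\le C(1+d_j^2)e^{v(j)}.$$
Proposition 2 therefore gives $\mathbb E[\mathbb I(E)\sum_jb_j^2]\le CT$.

In the definition of $\Lambda$, take $a=1/(1-\bar F(M))\le2$. On the interval $|Rx-j|\le1/2$, the integrand is at most $CRb_j^2/n$ if $v(j)>0$. If $v(j)=0$, it is at most $f^M(x)\le CR/n$. Hence $n\Lambda(\hat g)\le C\sum_j(1+b_j^2)$, which proves the first claim.

*Model M2.* Under peak scaling, condition on the position and signed value of the peak. Under the fixed range, condition on $E$. The remaining voxels are then independent with density $f^M$.

Group the cells of $[-M,M]$ into $N\le C\log n$ consecutive blocks with lengths in $[1/R,3/R]$. Let $p(g)$ be the vector of block probabilities of $g^M$. Apply Lemma 1(b) to $f^M-g^M$ in the coordinate $t=R(z-x)$, using $\nu$ consecutive blocks that cover $[x-2h,x+2h]$. For these blocks $J$,
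$$\sup_{|y-x|\le2h}[f^M-g^M](y)\le CR\max_J|p_J(f)-p_J(g)|,\qquad f^M(x)\asymp Rp_J(f).$$
Since $\min\{p,|p-p'|\}^2/p\le9(\sqrt p-\sqrt{p'})^2$, it follows that
$$\Lambda(g)\le C\big|\sqrt{p(f)}-\sqrt{p(g)}\big|^2.\tag{10}$$

We use the Le Cam–Birgé theorem (Le Cam, 1973; Birgé, 1983) in the following form. Suppose that every Hellinger ball in a model is covered by $e^d$ balls of half its radius, where $d\ge1$. Then some model-valued estimator based on $n$ observations has squared Hellinger risk at most $Cd/n$.

The sets $\{(J,x):x<\sqrt{p_J(g)}\}$, indexed by $g$, have Vapnik–Chervonenkis dimension at most $\nu$. Indeed, shattered points must lie over distinct blocks. Two opposite alternating patterns on $\nu+1$ such points would give a nonzero difference $g_1^M-g_2^M$ with $\nu$ zeros, contrary to Lemma 1(a).

Given a ball of radius $r$, place a grid of spacing $r/(2\sqrt N)$ across it in each coordinate. This uses at most $CN^{3/2}$ points. By Sauer's lemma, the sets above have at most $(CN)^{3\nu/2}$ traces on them. Two members of the ball with the same trace are within $r/2$ of each other. Thus $d\le C\log\log n$, and (10) completes the proof. ∎

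## Proof of Theorems 1(a) and 2(a)

Since M3 is contained in M2, it suffices to treat M1 and M2. Condition as in the preceding proof, and suppose first that the position of the peak is known.

We use the inequality $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\{n\chi^2(P\|Q)\}^{1/2}$. For $l=1,2$, let $\chi_l^2$ be the divergence in Proposition 1 when the pilot is estimated from the true $l$th stored half.

Given the first stored half, the restored second half is within $(n\chi_1^2)^{1/2}$ of the exact second half in total variation. The last restoration step is a Markov kernel, so we may replace its input by the exact second half at a cost of $\mathbb E(n\chi_1^2)^{1/2}$. Given that exact half, the restored first half is within $(n\chi_2^2)^{1/2}$ of the exact first half.

Averaging over the conditioning and using Proposition 1, the total error is at most
$$C\Big(\frac{\log n}L\Big)^2\{n\,\mathbb E[\Lambda(\hat g)\mathbb I(E)]\}^{1/2}+C\Big(\frac{\log n}L\Big)^{3/2}\{n\,\mathbb E\bar F(M)\}^{1/2}+Cn^{-3},$$
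where we take the larger expectation over the two halves. By Proposition 3, the first term is at most $C(L^*/L)^2$. For the fixed range, $n\bar F(M)\le2n^{-3}$, which proves (1).

Under peak scaling, $\mathbb E\bar F(M_n)=1/(n+1)$. The peak can be misidentified only if another voxel lies in an end cell. By (3), the conditional probability of this is at most $Cn\eta\bar F(M_n)$ on $E$. Its mean is at most $C(\log n)/L$. ∎

## Proof of Corollary 1

We may assume that $L\ge L^*$ and, by conditioning, that the procedure $\mathcal R$ is deterministic. Let $\tau=\pi_0f_0/f$. Given $(\boldsymbol Z,\tilde{\boldsymbol Z})$, the hypotheses are independently null with probabilities $\tau(Z_i)$. For a rejection set $\mathcal S$, the conditional FDR and power are the values at $\boldsymbol z=\boldsymbol Z$ of
$$\Psi_0(\mathcal S,\boldsymbol z)=\frac{\sum_{i\in\mathcal S}\tau(z_i)}{\max(|\mathcal S|,1)},\qquad\Psi_1(\mathcal S,\boldsymbol z)=\sum_{i\in\mathcal S}p_i\int_0^1\prod_{j\ne i}(1-tp_j)\,\mathrm dt,$$
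where $p_i=1-\tau(z_i)$. Both functions take values in $[0,1]$.

On $E$ we have $|\tilde Z_i-Z_i|\le2h$. By (2), replacing $Z_i$ by $\tilde Z_i$ changes $\tau$ and $1-\tau$ by factors within $e^{\pm C\eta}$. The same then holds for $\Psi_0$, and for $\Psi_1$ after rescaling $t$.

Hence $\mathbb E\Psi_l(\mathcal R(\tilde{\boldsymbol Z}),\boldsymbol Z)$ is within $C(\log n)/L+Cn^{-3}$ of $\mathbb E\Psi_l(\mathcal R(\tilde{\boldsymbol Z}),\tilde{\boldsymbol Z})$. The latter differs from $\mathbb E\Psi_l(\mathcal R(\boldsymbol Z),\boldsymbol Z)$ by at most the total variation error bounded above. ∎

## Proof of Proposition 4

Draw $W_1,\dots,W_n$ independently from $f_*$, and add them to $U$. Set $Z_i'=Z_i$ if both $|Z_i|\le t$ and $|W_i|\le t$, and set $Z_i'=W_i$ otherwise. Store $q_i(Z_i';U,\max_j|W_j|)$. This encoding does not use $M_n$. Except with probability $\exp(-n^{1/4})$, it reproduces the original encoding of $\boldsymbol Z'$, header included.

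Let $\epsilon=n^{-3/4}$, and let $\epsilon_\theta$ be the $f_\theta$-mass of $\{|z|>t\}$. The density of $Z_i'$ is $f_*$ on that set, and elsewhere it is
$$f_\theta-\epsilon(f_\theta-f_*)+(\epsilon_\theta-\epsilon)f_*.$$
The assumptions and the Cauchy–Schwarz inequality show that its $\chi^2$ divergence from $f_\theta$ is at most $Cn^{-3/2}$. Thus $\boldsymbol Z'$ and $\boldsymbol Z$ are within $Cn^{-1/4}$ in total variation. ∎

## Proof of Proposition 5

(a) For two angles at distance $\Delta\in[0,\pi]$,
$$|e(x)-e(x')|^2=4\sum_{j=1}^d(1-\cos j\Delta)\ge c_0d\min\{1,d\Delta\}^2.$$
For $\Delta\le\pi/d$, this follows from $1-\cos x\ge2x^2/\pi^2$. Otherwise it follows from $\sum_j\cos j\Delta\le\pi/(2\Delta)\le d/2$.

Put $t=\min\{1,d/L\}$. For any fixed vector $v$, the angles with $|e(x)-v|^2<c_0dt^2/4$ lie in an arc of length $2t/d\le2/L$. The $L$ arcs that correspond to the values of $V$ have total probability at most $1/\pi$. This proves (a).

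(b) Write $P_y=\mathbb P(Y=y)$ and $c_y=\mathbb E(\ell_m\mid Y=y)$. Since $\mathbb E\ell_m^2\le1$, we have $c_y\le P_y^{-1/2}$. On $W=[m-\lambda,m+\lambda]$,
$$\ell_m^2\phi\asymp1/\lambda,\qquad(\log\ell_m)'\ge cR,$$
where constants may depend on $\kappa$. Therefore
$$1-\mathbb Ec_Y^2\ge\mathbb E(\ell_m-c_Y)^2\ge\frac c\lambda\int_W\Big(1-\frac{c_{Y(z)}}{\ell_m(z)}\Big)^2\mathrm dz.\tag{11}$$

Divide the cells into three kinds.

- A cell is *heavy* if $P_y\ge C_2\lambda\phi(m-\lambda)$. For a large constant $C_2$, this forces $c_y\le\ell_m/2$ on $W$.
- A cell is *light* if $P_y\le\lambda\phi(m+\lambda)/(2L)$. Together, the light cells occupy length at most $\lambda/2$ in $W$.
- All other cells are *intermediate*.

If a cell is intermediate at both $m$ and $m'\ge m+3\lambda$, then
$$e^{\kappa R}\le\phi(m+\lambda)/\phi(m'-\lambda)<2C_2L.$$
This is impossible for large $n$, since $L\le R^4$. Each cell is thus intermediate for a set of $m$ of length at most $3\lambda$. By Markov's inequality, at least half of the $m$ have at most $6\lambda L/(\kappa R)$ intermediate cells.

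Fix such an $m$. For $t\le1/2$, each set $\{z\in W:|1-c_y/\ell_m(z)|<t\}$ has length at most $Ct/R$. Take $t=c\min\{1,R^2/L\}$ with $c$ small. Over the intermediate cells, these lengths then sum to at most $\lambda/2$. The integrand in (11) is therefore at least $t^2$ on a set of length $\lambda$. ∎

## Proof of Theorem 1(b)

In this proof and the next, we use the fact that changing each product law by at most $\epsilon$ in total variation changes a deficiency by at most $2\epsilon$.

*A trigonometric submodel.* Put $a=AR/2$, $\sigma^2=A^2/16$ and $\rho=\sigma^2/(\sigma^2+s)$. Let $b$ be uniform on $[-a,a]$, let $\mu=b+N(0,\sigma^2)$, and let $Z=\mu+N(0,s)$, with independent summands. Denote the density of $Z$ by $f_*$.

The angle $\pi Z/a$ is uniform modulo $2\pi$. Take $d=\lfloor c_0R^2\rfloor$, $D=2d$ and $\psi(z)=e(\pi z/a)$. Under $f_*$, the vector $\psi(Z)$ has mean zero and identity covariance, and $|\psi|^2=D$.

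Given $(b,Z)$, the variable $X=b+(\mu-b)/\rho$ is $N(Z,s/\rho)$. If the coordinate $\psi_l$ has frequency $\omega_l$, then $\mathbb E(\psi_l(X)\mid Z)=e^{-\omega_l^2s/(2\rho)}\psi_l(Z)$. Reweighting the law of $(b,\mu)$ by
$$1+\sum_l\theta_le^{\omega_l^2s/(2\rho)}\psi_l(X)$$
therefore gives $Z$ the density $f_\theta=f_*(1+\theta^\top\psi)$.

For small $c_0$, all the exponential factors are at most $n^{1/10}$. For $|\theta|\le n^{-2/5}$, the weight then lies in $[1/2,2]$, and the reweighted probability of $|\mu|>AR$ is at most $4n^{-2}$. Thus $f_\theta^{\otimes n}$ is within $4/n$ of a product law in M1.

Since $|f_\theta/f_*-1|^2\le Dn^{-4/5}$, Proposition 4 applies. We may therefore assume that the encoding does not involve $M_n$, and condition on $U$.

*A decision problem.* Let $\theta=\zeta/\sqrt n$, where $\zeta$ is $N(0,I_D)$ conditioned on $|\zeta|\le n^{1/10}$. The task is to report $\hat\zeta$ with $|\hat\zeta-\zeta|^2\le D/2$.

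Put $V_i=\mathbb E_*(\psi(Z_i)\mid Y_i)$ for stored data, and $V_i=\psi(Z_i)$ for exact data. The likelihood relative to $f_*$ is $\prod_i(1+\zeta^\top V_i/\sqrt n)$. Its logarithm is
$$\zeta^\top W-\tfrac12\zeta^\top J\zeta+O(n^{-1/5}D^{3/2}),\qquad W=n^{-1/2}\sum_iV_i,\quad J=n^{-1}\sum_iV_iV_i^\top.$$

Given $\zeta$, the mean of $W$ has norm at most $|\zeta|$, and its total variance is at most $D$. Hence $\mathbb E|W|^2\le2D$, and $|W|\le n^{1/10}/2$ except with probability $O(n^{-1/6})$. On that event, the law
$$N\big((I+J)^{-1}W,\ (I+J)^{-1}\big)\tag{12}$$
gives mass $1-O(n^{-1/6})$ to the support of the prior. It is therefore within $O(n^{-1/6})$ of the posterior in total variation.

For exact data, the conditional mean of $J$ is within $n^{-2/5}\sqrt D$ of $I$ in operator norm, and its total variance is at most $D^2/n$. Thus $\|J-I\|\le n^{-1/4}$ except with probability $O(n^{-1/6})$. Reporting the mean of (12) succeeds with probability at least $\mathbb P(\chi_D^2\le D)-O(n^{-1/6})$.

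For stored data, Proposition 5(a) gives $\mathbb E_*|V_i|^2\le(1-2\epsilon)D$, with $\epsilon=c\min\{1,d/L\}^2$. We may assume that $\epsilon\ge n^{-1/4}$, since the claim is trivial otherwise. Given $\zeta$, the mean of $\operatorname{tr}J$ is at most $(1+n^{-2/5}\sqrt D)(1-2\epsilon)D$, and its variance is at most $D^2/n$. Except with probability $O(n^{-1/6})$, we therefore have
$$\det(I+J)^{1/D}\le1+\operatorname{tr}J/D\le2-\epsilon.$$

Among sets of a given volume, a normal law gives most mass to an upper level set of its density. So (12) gives any ball of squared radius $D/2$ mass at most
$$\mathbb P\big(\chi_D^2\le\tfrac D2\det(I+J)^{1/D}\big)\le\mathbb P\big(\chi_D^2\le D(1-\epsilon/2)\big).$$

The deficiency is at least the difference between the optimal success probabilities. Hence
$$\delta_n\ge\mathbb P\big(D(1-\epsilon/2)<\chi_D^2\le D\big)-Cn^{-1/6}\ge c\min\{1,\epsilon\sqrt D\}-Cn^{-1/6}.$$
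Since $D\asymp\log n$, this is the claim. ∎

## Proof of Theorem 2(b)

*A sparse submodel.* Rescale so that $s=1$, and put $\kappa=\min\{A/2,1/8\}$. Take $\lambda=1$ in M2, and $\lambda=\sqrt R$ in M3. For $m\in[\kappa R,2\kappa R]$, let $b_m=\phi(\cdot;m,\lambda^2)^{1/2}$. Completing the square gives
$$b_m\sqrt\phi=c_m\,\phi\Big(\cdot\,;\frac m{\lambda^2+1},\frac{2\lambda^2}{\lambda^2+1}\Big),\qquad c_m\le e^{-m^2/(4\lambda^2+4)}\le e^{-cR}.$$
This component is allowed in the model. In M3, this is where $S\ge2s$ is used.

Let $N=\lfloor R^{1/4}\rfloor$ and $\theta^2=2\log N$, so that $L^*\asymp R^2\sqrt\theta$. The model contains
$$(1-\theta c_m/\sqrt n)\phi+(\theta/\sqrt n)b_m\sqrt\phi.$$
Replace this density by
$$f_m=\phi\,(1+\theta u_m/\sqrt n),\qquad u_m=\ell_m-\mathbb E_*\ell_m,$$
where $\mathbb E_*$ refers to $\phi$. The $\chi^2$ divergence between the two is at most $2\theta^2n^{-1}\int_{|z|>R/2}b_m^2=o(1/n)$, so the product laws change by $o(1)$. Moreover,
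$$|u_m|\le Cn^{1/16},\qquad\mathbb E_*u_m^2=1-O(e^{-cR}),\qquad\mathbb E_*u_mu_{m'}\le e^{-(m-m')^2/(8\lambda^2)}.$$
Since $|u_m|\le1$ outside $[-R/2,R/2]$, Proposition 4 applies. We again remove $M_n$ and condition on $U$.

*Likelihood ratios.* Put $V_i=\mathbb E_*(u_m(Z_i)\mid Y_i)$ for stored data, and $V_i=u_m(Z_i)$ for exact data. Let $v_m=n^{-1}\sum_i\mathbb E_*V_i^2\le1$. The likelihood ratio against $\phi$ is $\mathrm{LR}_m=\prod_i(1+\theta V_i/\sqrt n)$.

Under $f_m$, its logarithm is a sum of independent terms of size $O(\theta n^{-7/16})$. It has mean $\theta^2v_m/2+o(1)$ and variance $\theta^2v_m+o(1)$. For either sign, uniformly in $m$ and the encoding,
$$\mathbb P_m\big(\mathrm{LR}_m>Ne^{\pm\sqrt\theta}\big)=\Phi\Big(-\frac{\theta(1-v_m)}{2\sqrt{v_m}}\Big)+o(1).\tag{13}$$
This follows from the Berry–Esseen theorem when $v_m\ge1/4$. Otherwise both sides are $o(1)$, by Chebyshev's inequality.

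*A decision problem.* For a known shift $\omega\in[0,1)$, the task is to identify $m$ among the points $m_j=\kappa R\{1+(j+\omega)/N\}$, $0\le j<N$. We use the standard threshold bounds of channel coding (Verdú & Han, 1994).

With exact data, select $j$ if it is the only index with $\mathrm{LR}_{m_j}>Ne^{\sqrt\theta}$. For $l\ne j$,
$$\mathbb E_{m_j}\mathrm{LR}_{m_l}=\big(1+\theta^2\mathbb E_*u_{m_j}u_{m_l}/n\big)^n\le\exp(\theta^2e^{-c\sqrt R})\le2.$$
Some wrong index passes the threshold with probability at most $2e^{-\sqrt\theta}$. By (13), the rule succeeds with probability $1/2-o(1)$.

With stored data, any rule $\hat\jmath$ satisfies
$$\mathbb P_{m_j}(\hat\jmath=j)\le\mathbb P_{m_j}\big(\mathrm{LR}_{m_j}>Ne^{-\sqrt\theta}\big)+Ne^{-\sqrt\theta}\,\mathbb P_*(\hat\jmath=j).$$
Average over $j$ and $\omega$. By (13), the success probability is at most $\mathbb E\,\Phi(-\theta(1-v_m)/2)+o(1)$, where $m$ is uniform on $[\kappa R,2\kappa R]$.

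Since $L\le C_1L^*$, Proposition 5(b) gives $c'>0$, depending on $C_1$, with the following property. For each $i$, we have $\theta(1-\mathbb E_*V_i^2)\ge c'$ for at least half of the $m$. By concavity,
$$\mathbb E\min\{\theta(1-v_m),c'\}\ge c'/2.$$
The average success probability is therefore at most $1/2-c''+o(1)$, for some $c''>0$ and every value of $U$. Hence $\delta_n\ge c''-o(1)$. ∎

## Proof of Theorem 3

(a) Use the preceding submodel with $m=\kappa R$, noting that M2 is contained in M1. All cut points of the $p$-type encoding have magnitude at most $C\sqrt\gamma$. If $\gamma\le c\log n$ with $c$ small, the top cell therefore contains $(m/4,\infty)$.

Split $\ell_m$ at $m/2$. The lower part has squared norm at most $e^{-cR}$ in $L^2(\phi)$. By the Cauchy–Schwarz inequality, the conditional expectation of the upper part has squared norm at most
$$\{1-\Phi(m/2)\}/\{1-\Phi(m/4)\}\le e^{-cR}.$$
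Thus $\theta^2v_m\to0$, and the stored laws under $\phi$ and $f_m$ merge in total variation. For exact data, $\log\mathrm{LR}_m\to\infty$ in probability under $f_m$, so the distance between the exact laws tends to one. The triangle inequality gives $\liminf\delta_n\ge1/2$.

If $\gamma\ge C\log n$ with $C$ large, every cell that meets $[-BR,BR]$ has length at most $n^{-3}$. With probability $1-o(1)$, the stored data then determine the fixed-range $T$-type encoding with $L\asymp(\log n)^2$. Theorem 1(a) gives $\delta_n\to0$.

(b) As $\gamma\to\infty$, the cells shrink uniformly on compact sets. Choose $\nu$ consecutive blocks of cells as in Lemma 1(b), and put $\|u\|=\max_l|\int_{J_l}u|$. Matching the block frequencies of one half as closely as possible gives a pilot with $\mathbb E\|f-\hat g\|^2\le C/n$.

Fix $S'\in(S,2s)$, and let $u=f-g$ with $f,g$ in M3. Applying the factors of Lemma 1 in turn gives functions $u_0=u,u_1,\dots,u_\nu=0$. They satisfy $|u_l(0)|\le C\|u\|$ and $u_{l-1}'=q'u_{l-1}+u_l$, where $e^q$ is a component density that depends on $l$. For $y$ between $0$ and $x$,
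$$e^{q(x)-q(y)}\le Ce^{-(x^2-y^2)/(2S')}e^{-|x-y|}.$$
Variation of constants and backward induction give $|u_l(x)|\le C\|u\|e^{-x^2/(2S')}$ for all $l$. Since $g(x)\ge ce^{-x^2/(2s)-C|x|}$, it follows that $u^2/g\le C\|u\|^2e^{-cx^2}$.

Restore each voxel by drawing from $g$ conditioned on its cell. With $r=f/g$ and cell averages $\bar r$, the squared Hellinger error is $\int g(\sqrt{\bar r}-\sqrt r)^2$.

Fix $X>0$. On the cells that meet $[-X,X]$, we have $r\ge c_X$ and $|r'|\le C_X\|u\|$. These cells therefore contribute $o(1)\|u\|^2$. By Jensen's inequality, the remaining cells contribute at most
$$4\int_{|x|>X}u^2/g\le Ce^{-cX^2}\|u\|^2.$$
Since $X$ is arbitrary, the error is $o(1)\|u\|^2$, uniformly in $f$ and $g$. The total variation distance between $n$-fold products is at most $\sqrt n$ times the Hellinger distance. The two-stage argument used for Theorem 1(a) now gives $\delta_n\to0$. ∎
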